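# Inference of Dynamic Graph Changes through Unknown Hemodynamic Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for sudden changes in functional connectivity treat BOLD frames as direct observations of a time-varying Gaussian graphical model. Each region is in fact observed through its own unknown hemodynamic filter, which spreads a neural jump over many frames. We determine, up to logarithmic factors, the smallest jump in neural connectivity that can be distinguished from smooth drift, for every filter length $w$ up to a constant fraction of the scan length $n$. Suppose the drift has two derivatives. With known filters the rate is $n^{-2/5}$, however long they are. With unknown filters it is $\max\{w^{1/5}n^{-2/5},\,w^{1/2}n^{-2/3}\}$. For regions that are already connected, unknown filters cost nothing until $w=n^{4/5}$, and two further regimes follow. Even through unknown filters of length proportional to the scan, jumps of size $n^{-1/6}$ are detectable, and this is optimal. One polynomial-time procedure attains all these rates and controls the family-wise error over edges, without sparsity.

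## 1 INTRODUCTION

A brain network may drift during a scan, and it may also reorganize abruptly. Ji, Lu, Zhang, Gao and Zhao (2020) turned this distinction into a testing problem, with a smoothly varying graph as the null hypothesis and a jump as the alternative. We study whether the two can be separated when neural activity is seen only through the vasculature.

### 1.1 Motivation

The BOLD signal is commonly modeled as neural activity convolved with a hemodynamic response, plus noise. The response lasts tens of seconds, which is comparable to the windows used to estimate dynamic connectivity. It differs between regions and between subjects (Handwerker et al., 2004), and these differences distort connectivity estimates (Rangaprakash et al., 2018).

This affects the meaning of the test. After filtering, a neural jump becomes a gradual change in the observed covariance. If two regions have different filters, the change may not appear at lag zero at all. One might therefore expect that a jump is lost once it is smaller than the drift accumulated over one filter length. We show that this is true in one range of filter lengths and false for longer filters.

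### 1.2 Related Works

Ji et al. (2020) compare left and right de-biased precision estimates and prove that a multiplier bootstrap controls the type I error. Their frames are independent and unfiltered, and they give no power theory. Xu, Chen and Wu (2020) allow temporal dependence together with jumps and drift, but their target is the covariance of the observed process. For a directly observed variance, Bibinger, Jirak and Vetter (2017) show that the minimax rate for separating a jump from Hölder-$\beta$ drift is $(\log n/n)^{\beta/(2\beta+1)}$. Goldenshluger, Tsybakov and Zeevi (2006) obtain optimal rates for locating a jump in a mean seen through a known convolution. Methods that estimate or invert the hemodynamic response include Wu et al. (2013), Consagra and Lila (2026) and Bae et al. (2026). We know of no earlier minimax result for a covariance jump seen through unknown filters.

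Several of our ideas come from elsewhere. Correlating second-order quantities to cancel unknown phases is the principle of intensity interferometry (Hanbury Brown and Twiss, 1956). Quartic statistics and sign mixtures are standard in covariance testing (Ingster and Suslina, 2003; Cai and Ma, 2013). Matching low-order invariants of a group action follows the lower bounds for multi-reference alignment (Bandeira, Rigollet and Weed, 2020).

### 1.3 Time-varying Gaussian Graphical Models with Filters

Let the neural signals $Z(t)\sim N_p(0,\Sigma(t/n))$, $t\in\mathbb Z$, be independent, where $\Sigma(\cdot)$ is a correlation matrix. We observe

$$X_j(t)=\sum_{r=0}^{w-1}h_j(r)Z_j(t-r)+\eta_j(t),\qquad j\le p,\quad 1\le t\le n. \tag{1}$$

The noises $\eta_j$ are centered stationary Gaussian processes, independent of each other and of $Z$, whose autocovariances vanish at lags $\ge w$. The filters and noise spectra are unknown. Only the bound $w$ on their length is given.

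Fix $\beta\ge2$ and $L>0$, and put $\ell=\lceil\beta\rceil$. Let $\mathcal H$ be the class of functions on $[-1,1]$ with
$$|f^{(\ell-1)}(x)-f^{(\ell-1)}(y)|\le L|x-y|^{\beta-\ell+1}.$$
Ji et al. assume two derivatives, which corresponds to $\beta=2$. The hypotheses are

$$\begin{aligned}H_0&:\ \Sigma_{jk}\in\mathcal H\ \text{ for all } j\ne k,\\ H_1(\delta)&:\ \Sigma_{jk}-\Delta\,\mathbb 1\{\,\cdot>\tau/n\}\in\mathcal H\ \text{ for some } j\neq k,\ |\Delta|\ge\delta,\ \tau\in[n/3,2n/3]\cap\mathbb Z.\end{aligned}$$

Under $H_1$ the other entries of $\Sigma$ are arbitrary. Fix $\rho\in(0,1/4]$. We call the jumping edge *established* if $\Sigma_{jk}\ge\rho$ at all times or $\Sigma_{jk}\le-\rho$ at all times, and write $H_1^{\rm est}(\delta)$ for this smaller alternative.

### 1.4 Our Contributions

Define two window lengths and three rates:

$$u_0=n^{\frac{2\beta}{2\beta+1}},\quad u_1=n^{\frac{4\beta}{4\beta+1}},\qquad \delta_0=n^{-\frac{\beta}{2\beta+1}},\quad \delta_1=\Big(\frac{\sqrt w}{n}\Big)^{\frac{\beta}{2\beta+1}},\quad \delta_2=\sqrt w\,n^{-\frac{3\beta}{4\beta+1}}.$$

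We prove that the smallest detectable jump is the following, up to logarithmic factors.

| | $w\le u_0$ | $u_0\le w\le u_1$ | $u_1\le w\le cn$ |
|---|---|---|---|
| Known filters | $\delta_0$ | $\delta_0$ | $\delta_0$ |
| Unknown filters, established edge | $\delta_0$ | $(w/n)^\beta$ | $\delta_2$ |
| Unknown filters, any edge | $\delta_1$ | $\delta_1$ | $\delta_2$ |

We write $\delta_{\rm est}=\delta_0\vee\{(w/n)^\beta\wedge\delta_2\}$ and $\delta_{\rm any}=\delta_1\vee\delta_2$ for the last two rows. There are three conclusions.

1. Blurring alone does not change the rate. The whole loss comes from not knowing the filters.
2. An existing connection calibrates the two filters against each other. A newly appearing connection cannot do this, and it pays a polynomial price in $w$ even for short filters.
3. When $w\gg u_1$, we have $\delta_2\ll(w/n)^\beta$. A jump can then be detected although it is far smaller than the drift over one filter length, and without estimating the filters.

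## 2 METHODS

### 2.1 Test Statistics for Graph Change

Fix a pair $(j,k)$ and write $X=X_j$, $Y=X_k$ and $f(r)=\Sigma_{jk}(r/n)$. For a sequence $g$, define the matrix

$$K_g(s,t)=\sum_r h_j(s-r)\,g(r)\,h_k(t-r).$$

Then $\mathbb E X(s)Y(t)=K_f(s,t)$. We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm.

#### 2.1.1 Differenced Cross-products

For an integer step $u$, put $c_a=(-1)^{\ell-a}\binom{\ell}{a}$ and $\nabla g(r)=\sum_{a=0}^\ell c_a\,g(r+au)$. Define

$$W(s,t)=\sum_{a=0}^{\ell}c_a\,X(s+au)Y(t+au).$$

Differencing commutes with the filters, so $\mathbb EW=K_{\nabla f}$. If $\Sigma_{jk}\in\mathcal H$, the mean value theorem gives $|\nabla f|\le b:=L(u/n)^\beta$. A jump of size $\Delta$ at $\tau$ adds $\Delta\varphi$ to $\nabla f$, where $\varphi=\nabla\mathbb 1\{\cdot>\tau\}$. The sequence $\varphi$ is supported on $(\tau-\ell u,\tau]$, is bounded by $2^\ell$, and has $\ell+1$ discontinuities.

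For a candidate time $\tau$ we use the index sets

$$I=\{s:\ \tau-(\ell+1)u<s\le\tau+w\},\qquad \Omega=\{(s,t):\ s\in I,\ |s-t|<w\}.$$

#### 2.1.2 Linear Statistics

With known filters we correlate $W$ with the template $K_\varphi$. For an established edge we estimate a template from the frames $R=(n/8,n/4]\cap\mathbb Z$:

$$\hat\kappa(e)=\frac{\mathbb 1\{|e|<w\}}{|R|}\sum_{s\in R}X(s)Y(s-e),\qquad \hat A(s,t)=\varphi(s)\,\hat\kappa(s-t).$$

Both templates are supported on $\Omega$.

#### 2.1.3 A Statistic that Needs No Template

The last statistic estimates $\|K_{\nabla f}\|_F^2$ near $\tau$. This quantity depends on the filters only through their gains, apart from the effect of the window. We estimate it by multiplying lagged products within one region by lagged products within the other.

Put $D=\lfloor n/4\rfloor$ and

$$U(s,s')=X(s)X(s')-X(s-D)X(s'-D),\qquad U'(t,t')=Y(t)Y(t')-Y(t+D)Y(t'+D).$$

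The distant frames cancel the unknown autocovariances. With $m=\lceil c_1u\rceil$ for a small constant $c_1$, define

$$Q=\frac1m\sum_{(s,t)\in\Omega}\ \sum_{v=m}^{2m-1}\ \sum_{a,a'=0}^{\ell}c_ac_{a'}\,U(s+au,\,s+a'u+v)\,U'(t+au,\,t+a'u+v). \tag{2}$$

Its noise level is $\sigma=\sqrt{w(u+w)/u}$, which is at least $1$.

### 2.2 Hypothesis Testing

Let $\lambda=\log(np/\alpha)$. The constants $c_1$, $C_0$ and $C_1$ are fixed in the proofs.

**Algorithm 1.** For each pair $j<k$ and each integer $\tau\in[n/3,2n/3]$, run the following tests.

- **(K)** Only if the filters are known: take $u=\lceil u_0\rceil$ and report the pair if $|\langle K_\varphi,W\rangle|>C_0(bu+\lambda\sqrt u)$.
- **(E)** Take $u=\lceil u_0\vee C_1w\rceil$ and report the pair if $|\langle\hat A,W\rangle|>C_0\|\hat A\|_F(b\sqrt u+\lambda)$.
- **(Q)** Take $u=\lceil n\delta_1^{1/\beta}\wedge u_1\rceil$ and report the pair if $Q>C_0\lambda^2\{\sigma+(u+w)b^2\}$.

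Reject $H_0$ if any pair is reported.

## 3 THEORETICAL RESULTS

Write $\hat h(\omega)=\sum_t h(t)e^{-2\pi i\omega t}$ for $\omega\in[-1/2,1/2]$, and fix $M\ge1$.

**Assumption 1.** For every $j$, both $|\hat h_j|^2$ and the spectral density of $\eta_j$ are at most $M$.

**Assumption 2.** Under the alternative, the jumping pair satisfies $\int|\hat h_j|^2|\hat h_k|^2\,d\omega\ge1/M$.

Assumption 2 only asks that the two filters pass some frequencies in common. They may be low-pass, have zeros, and have arbitrary phases.

Fix $\alpha\in(0,1/4)$. Constants $c,C,n_0$, and those implied by $\lesssim$, depend only on $(\beta,L,M,\rho,\alpha)$. Throughout, $n\ge n_0$, $p\ge2$ and $1\le w\le cn$.

**Theorem 1 (validity).** Under Assumption 1, with probability at least $1-\alpha$, Algorithm 1 reports no pair for which $\Sigma_{jk}\in\mathcal H$. This holds whatever the other entries of $\Sigma$ do.

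**Theorem 2 (power).** Under Assumptions 1 and 2, Algorithm 1 reports the jumping pair with probability at least $1-\alpha$ in each of the following cases:

1. the filters are known and $|\Delta|\ge C\lambda\,\delta_0$;
2. the edge is established and $|\Delta|\ge C\lambda\,\delta_{\rm est}$;
3. $|\Delta|\ge C\lambda\,\delta_{\rm any}$.

**Theorem 3 (optimality).** Let $M$ exceed a sufficiently large absolute constant. Over the models satisfying Assumptions 1 and 2, the worst-case type I and type II errors of every test sum to at least $1/2$ in each of the following cases:

1. against $H_1^{\rm est}(\delta)$ with $\delta\le c\,\delta_0$, even if the filters are known;
2. against $H_1^{\rm est}(\delta)$ with $\delta\le c(\log n)^{-2\beta-1}\delta_{\rm est}$;
3. against $H_1(\delta)$ with $\delta\le c(\log n)^{-2\beta-1}\delta_{\rm any}$.

The proofs are in the supplementary notes below.

**Remark.** The lower bounds use a single pair of regions. The corresponding precision entry is $-\Sigma_{12}/(1-\Sigma_{12}^2)$, which also jumps by an amount of order $\delta$. The same limits therefore apply to tests based on the precision matrix.

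## 4 DISCUSSION

Abrupt changes in neural connectivity remain detectable at a polynomial rate under very weak knowledge of the hemodynamics. The rate depends on the length of the filters and on whether the two regions were already connected. For short filters, the worst case is an edge that appears from zero, and prior knowledge of the filters is most valuable there.

The results have limitations. The upper and lower bounds differ by logarithmic factors, and we have not optimized constants or run experiments. The procedure reports jumps in correlations, and assigning them to individual precision entries would need further structure. Constant neural variances are used to center $U$ and $U'$. This centering is automatic when $m\ge w$, but for longer filters drifting variances might change the rate. Finally, the lower bounds range over all filters of length $w$, and a correct parametric model of the response could allow faster rates.

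## SUPPLEMENTARY NOTES

### A Proofs of Theorems 1 and 2

For small $c$ and large $n_0$, every frame used by $W$ on $\Omega$, or by the unshifted part of (2), lies within $n/50$ of $\tau$. The groups of frames near $\tau-D$, $\tau$ and $\tau+D$ are therefore observed and mutually independent. Likewise, $\hat\kappa$ is independent of $W$ on $\Omega$.

Colons denote Wick products. We use two standard facts (Janson, 1997, Chapters 3 and 5).

- **(G1)** A homogeneous Wick polynomial of degree at most four in $(X,Y)$ has $L^2$ norm at most $C$ times the Euclidean norm of its coefficients. This holds because the covariance of $(X,Y)$ has operator norm at most $4M$.
- **(G2)** A Gaussian polynomial $P$ of degree $q$ satisfies $\|P\|_r\le r^{q/2}\|P\|_2$ for $r\ge2$. Taking $r=3\lambda$, for $q\le 4$ it deviates from its mean by more than $C\lambda^{q/2}$ standard deviations with probability at most $(\alpha/np)^3$.

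Write $\langle\cdot,\cdot\rangle_\Omega$ and $\|\cdot\|_\Omega$ for Frobenius quantities restricted to $\Omega$, and put $g_v=g(\cdot+v)$.

**Lemma 1.** Under Assumption 1:

(a) $\|K_f\|_{op}\le M$, $\ \|K_g\|_F\le M\|g\|_2$, and $\|K_g\|_\Omega\lesssim\sqrt{u+w}\,\|g\|_\infty$;

(b) $|\langle K_g,K_\varphi\rangle|\lesssim u\|g\|_\infty$;

(c) if Assumption 2 also holds, $\|K_\varphi\|_F^2\ge cu$.

*Proof.* We have $K_g=H_j\,{\rm diag}(g)\,H_k^T$, where the convolution operators $H_j,H_k$ have norm at most $\sqrt M$. The rows in $I$ involve at most $|I|+w$ values of $g$. This proves (a).

Let $\gamma_j(e)=\sum_th_j(t+e)h_j(t)$, so that $\|\gamma_j\|_2\le M$. Then
$$\langle K_g,K_\varphi\rangle=\sum_{r,r'}g(r)\varphi(r')\,(\gamma_j\gamma_k)(r-r').$$
Since $\|\gamma_j\gamma_k\|_1\le M^2$ and $\|\varphi\|_1\lesssim u$, part (b) follows.

For (c), Parseval's identity gives
$$\|K_\varphi\|_F^2=\int|\hat\varphi(\xi)|^2S(\xi)\,d\xi,\qquad S(\xi)=\int|\hat h_j(\omega+\xi)|^2|\hat h_k(\omega)|^2d\omega\le M^2.$$
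The function $m_0=|\hat h_j|^2\wedge|\hat h_k|^2$ has integral at least $M^{-2}$. Divide the circle into $2u$ equal arcs. By Cauchy–Schwarz,
$$\int_{|\xi|\le1/(2u)}S\ \ge\ \sum_{\rm arcs}\Big(\int_{\rm arc}m_0\Big)^2\ \ge\ \frac1{2uM^4}.$$
The set $|\xi|\le1/(8uM^6)$ contributes at most half of this lower bound. On the rest of the interval, $|\hat\varphi(\xi)|=|2\sin\pi u\xi|^\ell/|2\sin\pi\xi|\ge cu$. ∎

**Lemma 2.** Suppose $2m\le u/2$. Let $g=\nabla f$, and put
$$\bar Q=\frac1m\sum_{v=m}^{2m-1}\langle K_g,K_{g_v}\rangle_\Omega,\qquad G=\max_{0\le v\le u}\|K_{g_v}\|_\Omega.$$
Under Assumption 1, $|\mathbb EQ-\bar Q|\lesssim\sigma$ and ${\rm Var}\,Q\lesssim\sigma^2+G^2$.

*Proof.* Each of $X$ and $Y$ is stationary, so the products in $U$ and $U'$ may be replaced by Wick products. Expanding $UU'$ splits $Q$ into four sums.

In three of these sums the $X$ frames are independent of the $Y$ frames, so they are Wick polynomials of degree four. For fixed $(a,a')$, distinct triples $(s,t,v)$ give distinct quadruples of frames. By (G1), each of these sums has mean zero and variance $\lesssim|\Omega|/m\lesssim\sigma^2$.

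For the remaining sum, write
$$x_1=X(s+au),\quad x_2=X(s+a'u+v),\quad y_1=Y(t+au),\quad y_2=Y(t+a'u+v),$$
and $k_{ii'}=\mathbb Ex_iy_{i'}$. Then
$$\begin{aligned}:\!x_1x_2\!:\ :\!y_1y_2\!:\ =\ &:\!x_1x_2y_1y_2\!:\ +\ \big(k_{11}:\!x_2y_2\!:+\,k_{22}:\!x_1y_1\!:\big)+k_{11}k_{22}\\&+\big(k_{12}:\!x_2y_1\!:+\,k_{21}:\!x_1y_2\!:\big)+k_{12}k_{21}.\end{aligned}$$
The quartic term has variance $\lesssim\sigma^2$, as above.

*Direct terms.* Summing over $a$ turns $k_{11}$ into $K_g(s,t)$, and summing over $a'$ turns $k_{22}$ into $K_{g_v}(s,t)$. So $k_{11}k_{22}$ contributes exactly $\bar Q$. By (G1) and the triangle inequality over $v$, the first bracket contributes $L^2$ norm $\lesssim G$.

*Crossed quadratic terms.* Fix $(a,a')$. A given product $:\!x_2y_1\!:$ arises from at most $2w$ triples $(s,t,v)$, because it determines $t$, and then $s$ determines $v$. Every row of $K_f$ has norm at most $M$. By Cauchy–Schwarz, the squared norm of the coefficients is at most
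$$\frac{2w}{m^2}\sum_v\sum_{s\in I}\sum_tk_{12}^2\ \lesssim\ \frac{w|I|}{m}\ \lesssim\ \sigma^2.$$
The term $k_{21}:\!x_1y_2\!:$ is bounded in the same way.

*Crossed mean.* Fix $(a,a')$, shift $s$ and $t$ by $au$, and put $v'=v+(a'-a)u$. Note that $|v'|\ge m$. The summand becomes $K_f(s,t+v')K_f(s+v',t)$. It vanishes unless $|s-t|<w$ and $|v'|<w$.

Hence the sum is zero if $m\ge w$. In any case we may sum over all $t\in\mathbb Z$. Doing so, the sum equals
$$\frac1m\sum_{r,z}f(r)\,T(r,z)\sum_{v'}f(z+v')\,\gamma_k(r-z-2v'),\qquad T(r,z)=\sum_{s\in I+au}h_j(s-r)h_j(s-z).$$
Here $\|T\|_F\le M\sqrt{|I|}$, and $T(\cdot,z)$ is nonzero for at most $|I|+w$ values of $z$.

For fixed $z$, the inner sum is a function of $r$. It is the convolution of $\gamma_k$ with a sequence having $m$ nonzero entries, each bounded by $1$. Since $|\hat\gamma_k|\le M$, its norm is at most $M\sqrt m$. By Cauchy–Schwarz, the crossed mean is $\lesssim(u+w)/\sqrt m$. When $m<w$, this is $\lesssim\sigma$. ∎

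**Proof of Theorem 1.** Let $\Sigma_{jk}\in\mathcal H$, so that $|\nabla f|\le b$.

In (K), the mean is $\lesssim bu$ by Lemma 1(b), and the standard deviation is $\lesssim\|K_\varphi\|_F\lesssim\sqrt u$.

In (E), condition on $\hat\kappa$. Since $u\ge w$, Lemma 1(a) bounds the mean by $C\|\hat A\|_Fb\sqrt u$. The standard deviation is $\lesssim\|\hat A\|_F$.

In (Q), we have $G\lesssim G_0:=b\sqrt{u+w}$ and $|\bar Q|\le G^2$. Also $G_0\le\sigma+G_0^2$, because $\sigma\ge1$. Lemma 2 then bounds both the mean and the standard deviation of $Q$ by $C(\sigma+G_0^2)$.

For large $C_0$, (G2) shows that each test reports the pair with probability at most $(\alpha/np)^3$. A union bound over at most $3np^2/2$ tests finishes the proof. ∎

**Proof of Theorem 2.** Consider the tests at the true $\tau$. There $\nabla f=\Delta\varphi+g^\circ$ with $|g^\circ|\le b$.

*Test (K).* By Lemma 1, the mean has absolute value at least $c|\Delta|u-Cbu$. The standard deviation is $\lesssim\sqrt u$. Both $b$ and $u^{-1/2}$ are of order $\delta_0$, so Chebyshev's inequality proves case 1.

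*Test (Q).* For $v<2m$ we have $\|K_{\varphi_v}-K_\varphi\|_F\le M\|\varphi_v-\varphi\|_2\lesssim\sqrt m$. By Lemma 1(c), we can fix $c_1$ so small that this is at most $\|K_\varphi\|_F/2$ and $2m\le u/2$. Both matrices are supported on $\Omega$. Therefore
$$\bar Q\ \ge\ \tfrac12\Delta^2\|K_\varphi\|_F^2-C|\Delta|\sqrt u\,G_0-CG_0^2\ \ge\ c\Delta^2u-CG_0^2,$$
and $G\lesssim|\Delta|\sqrt u+G_0$. By Lemma 2 and Chebyshev's inequality, the pair is reported with probability at least $1-\alpha$ once
$$\Delta^2\ \ge\ C\lambda^2\Big\{\frac{\sqrt{w(u+w)}}{u^{3/2}}+\Big(1+\frac wu\Big)\Big(\frac un\Big)^{2\beta}\Big\}.$$
If $w\le u_1$, then $u\asymp n\delta_1^{1/\beta}\ge w$, and both terms in braces are of order $\delta_1^2$. If $w>u_1$, then $u\asymp u_1$, and both are of order $\delta_2^2$. This proves case 3.

*Test (E).* Put $\kappa(e)=\sum_ah_j(a)h_k(a-e)$ and $A(s,t)=\varphi(s)\kappa(s-t)$. Assumption 2 says that $\|\kappa\|_2^2\ge1/M$, so $\|A\|_F\ge c\sqrt u$.

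The rows of $K_\varphi-A$ have bounded norm. They vanish unless $s$ is within $w$ of a discontinuity of $\varphi$. Thus $\|K_\varphi-A\|_F\lesssim\sqrt w$, and we fix $C_1\ge 1$ so that this is at most $\|A\|_F/10$.

Let $\bar f(a)=|R|^{-1}\sum_{s\in R}f(s-a)$. Then $|\bar f(0)|\ge\rho$, and $|\bar f(a)-\bar f(0)|\lesssim w/n$ for $0\le a<w$. Since $\mathbb E\hat\kappa(e)=\sum_ah_j(a)\bar f(a)h_k(a-e)$, we get $\|\mathbb E\hat\kappa-\bar f(0)\kappa\|_2\lesssim w/n$. By (G1), $\mathbb E\|\hat\kappa-\mathbb E\hat\kappa\|_2^2\lesssim w/n$.

So for $w\le cn$, with probability at least $1-\alpha/2$, we have $\|\hat A/\bar f(0)-A\|_F\le\|A\|_F/10$. On this event,
$$|\langle\hat A,K_\varphi\rangle|\ge\tfrac12\|\hat A\|_F\|A\|_F\ge c\|\hat A\|_F\sqrt u.$$
Conditioning on $\hat\kappa$ and applying Chebyshev's inequality, (E) has power $1-\alpha$ when $|\Delta|\ge C\lambda\{\delta_0\vee(w/n)^\beta\}$. This proves case 2 for $w\le u_1$. For $w>u_1$, case 2 follows from case 3. ∎

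### B Proof of Theorem 3

It suffices to construct priors on the null and the alternative whose mixture distributions are within total variation $1/2$. All regions other than 1 and 2 are taken to be independent white noise. Put $\mathcal L=\log n$.

#### B.1 Gaussian Laws with Random Block Signs

Let $E$ be a symmetric Hilbert–Schmidt operator on a finite orthogonal sum $\bigoplus_iV_i$ of real Hilbert spaces. Assume that its diagonal blocks vanish and that $\|E\|_{op}\le1/2$. Let $D_\varepsilon$ multiply $V_i$ by $\varepsilon_i$, and let $\bar P_E$ be the average of $N(0,I+D_\varepsilon ED_\varepsilon)$ over independent uniform signs. Put
$$a_{ij}=\|E_{ij}\|_F^2,\qquad \mu(E)=\sum_i\Big(\sum_ja_{ij}\Big)^2.$$

The density $L_E$ of $N(0,I+E)$ with respect to $N(0,I)$ satisfies, with expectations under $N(0,I)$,
$$\mathbb E\,L_EL_{E'}=\det(I-EE')^{-1/2},\qquad L_E=\sum_{k\ge0}\frac{:\!(y^TEy/2)^k\!:}{k!}. \tag{3}$$
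In finite dimensions these identities follow from Gaussian integration and from comparing moment generating functions. They extend by finite-rank approximation.

**Lemma 3.** There are absolute constants $c_2\le1/16$ and $C$ with the following properties.

(a) If $\mu(E)\le c_2$, then $\chi^2(\bar P_E\,\|\,N(0,I))\le C\mu(E)$.

(b) Let $E'$ have blocks $E'_{ij}=\theta_{ij}E_{ij}$, where $\theta_{ij}=\theta_{ji}\in\{-1,0,1\}$. Suppose that $\mu(E)$, $\max a_{ij}$, $\|E\|_{op}^4$ and $\|E'\|_{op}^4$ are all at most $\bar\mu\le c_2$. Then the squared Hellinger distance satisfies
$$d_H^2(\bar P_E,\bar P_{E'})\le C\Big(\sum_{\theta_{ij}=0}a_{ij}^2+\bar\mu^2\Big).$$

*Proof.* (a) By (3), $1+\chi^2=\mathbb E\det(I-J)^{-1/2}$, where $J=D_\zeta ED_\zeta E$ and $\zeta$ is a vector of uniform signs. Since $\|J\|_{op}\le1/4$,
$$-\log\det(I-J)\le{\rm tr}\,J+\|J\|_F^2.$$

The trace equals $\sum_{i\ne j}\zeta_i\zeta_ja_{ij}$, and $\sum a_{ij}^2\le\mu$. The moment generating function form of the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives $\mathbb Ee^{{\rm tr}J}\le e^{C\mu}$ for small $\mu$.

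Let $E_i$ be the $i$th block row of $E$. Then $\|J\|_F^2=\|\sum_i\zeta_iE_i^TE_i\|_F^2=\zeta^T\Lambda\zeta$, where $\Lambda$ is a Gram matrix with ${\rm tr}\,\Lambda\le\sum_i\|E_i\|_F^4=\mu$. Comparing the signs with Gaussians,
$$\mathbb Ee^{\zeta^T\Lambda\zeta}\le\det(I-2\Lambda)^{-1/2}\le e^{2\mu}.$$
Cauchy–Schwarz now proves (a).

(b) Let $\bar L=\sum_k\bar L_k$ be the density of $\bar P_E$, obtained by averaging the expansion (3) over the signs. The terms are orthogonal, and $\bar L_k$ is homogeneous of degree $k$ in $E$.

Put $q_{ij}=y_i^TE_{ij}y_j$. A product of the $q_{ij}$ survives the averaging only if each index occurs an even number of times. Hence
$$\bar L_1=0,\qquad\bar L_2=\tfrac12\sum_{i<j}:\!q_{ij}^2\!:,\qquad\bar L_3=\sum_{i<j<k}:\!q_{ij}q_{jk}q_{ki}\!:.$$
The summands within each sum are orthogonal. Therefore $\|\bar L_2\|_2^2\lesssim\bar\mu$, and
$$\|\bar L_3\|_2^2\lesssim\sum_{i,j,k} a_{ij}a_{jk}a_{ki}\le(\max a_{ij})\,\mu(E)\le\bar\mu^2.$$

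For the higher terms, take $t=(c_2/\bar\mu)^{1/4}\ge1$. Part (a) applies to $tE$, so homogeneity gives
$$\sum_{k\ge4}\|\bar L_k\|_2^2\le t^{-8}\,\chi^2(\bar P_{tE}\,\|\,N(0,I))\lesssim\bar\mu^2.$$

The same bounds hold for the density $\bar L'$ of $\bar P_{E'}$. In $\bar L_2-\bar L_2'$, all terms with $\theta_{ij}=\pm1$ cancel. Thus
$$\|\bar L-\bar L'\|_2^2\lesssim\sum_{\theta_{ij}=0}a_{ij}^2+\bar\mu^2.$$

By Markov's inequality and (G2),
$$\mathbb P(\bar L<1/2)\lesssim\|\bar L_2\|_4^4+\Big\|\sum_{k\ge3}\bar L_k\Big\|_2^2\lesssim\bar\mu^2.$$
Finally, $(\sqrt x-\sqrt y)^2\le2(x-y)^2+2\cdot\mathbb 1\{x<1/2\}$ for all $x,y\ge0$. Applying this to $\bar L$ and $\bar L'$ proves (b). ∎

#### B.2 The Jump and the Random Filters

Fix an even smooth function $0\le\nu\le1$ that equals $1$ on $[-1/5,1/5]$ and vanishes outside $[-2/5,2/5]$. Put $\tau=\lfloor n/2\rfloor$ and
$$f_1(t)=\delta\,\nu\Big(\frac{t-\tau}{d}\Big)\mathbb 1\{t>\tau\},\qquad d=C_2\,n\,\delta^{1/\beta}.$$
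For large $C_2$, the function $f_1-\delta\mathbb 1\{\cdot>\tau\}$ belongs to $\mathcal H$ in rescaled time. As a sequence, $f_1$ has total variation $\lesssim\delta$. Therefore
$$\|f_1\|_2^2\lesssim\delta^2d,\qquad|\hat f_1(\xi)|\lesssim\delta\,(d\wedge|\xi|^{-1}),\qquad\int|\hat f_1|\lesssim\delta\mathcal L. \tag{4}$$

Next fix an even nonzero function $0\le\psi\le1/2$, supported in $[-1/10,1/10]$, whose Fourier transform is $O(e^{-c\sqrt{|t|}})$. Any such bump of Gevrey class 2 will do.

Let $N=\lfloor w/(C_3\mathcal L^2)\rfloor$, and suppose for now that $N\ge100$. For integers $i\in[N/8,N/4]$, let $\Psi_i$ be the convolution operator with symbol $\psi(N|\omega|-i)$. We call the frequencies with $\big|N|\omega|-i\big|\le1/10$ *band $i$*. The bands are disjoint. Put $\Psi=\sum_i\Psi_i$.

The *ideal* filters are $\sum_i\varepsilon_i\Psi_i$, with uniform signs $\varepsilon_i$. They all have the same gain. Any two of them satisfy $\int|\hat h_1|^2|\hat h_2|^2\ge c_0$ for an absolute constant $c_0>0$. We give the noise the spectral density $1-|\hat h_j|^2$, so that each observed region is unit white noise.

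The impulse response of an ideal filter is $O(e^{-c\sqrt{|t|/N}})$. For large $C_3$, truncating it to $|t|<w/2-1$ changes its symbol by at most $n^{-10}$. Delay the truncated filter by $\lfloor w/2\rfloor$, and again use noise with spectral density $1-|\hat h_j|^2$. This gives a model of the form (1) that satisfies both assumptions when $M\ge 1\vee 2/c_0$.

For covariances with spectra in $[1/2,2]$,
$${\rm TV}\big(N(0,\Gamma),N(0,\Gamma')\big)\lesssim\|\Gamma-\Gamma'\|_F. \tag{5}$$
So the truncation changes the law of the $n$ observed frames by $o(1)$. We may therefore work with the ideal filters. We also reveal all frames $t\in\mathbb Z$, which can only increase total variation.

#### B.3 The Rates $\delta_0$ and $\delta_1$

For $\delta_0$, use identity filters and no noise, and compare $\Sigma_{12}=2\rho$ with $\Sigma_{12}=2\rho+f_1$. The Kullback–Leibler divergence is $\lesssim\delta^2d\asymp n\delta^{(2\beta+1)/\beta}$. This is small when $\delta=c\delta_0$, which proves case 1.

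For $\delta_1$, give the two regions independent signs, and compare $\Sigma_{12}=0$ with $\Sigma_{12}=f_1$. The null law is white noise. The alternative is $\bar P_E$, with one subspace for each region and band. The cross-region block of $E$ is $\Psi F_1\Psi$, where $F_1={\rm diag}(f_1)$.

Each block row has squared norm at most $\|\Psi_iF_1\|_F^2\lesssim\delta^2d/N$. Hence $\mu(E)\lesssim(\delta^2d)^2/N$. By Lemma 3(a), the two laws are close when $\delta=c(\sqrt N/n)^{\beta/(2\beta+1)}$, and this value is at least $c'\delta_1/\mathcal L$. If $N<100$, then $\delta_1\lesssim\mathcal L\delta_0$ and case 1 applies. This proves case 3 for $w\le u_1$.

#### B.4 Established Edges and Long Filters

If $N<\sqrt n$, then $\delta_{\rm est}=\delta_0$ and case 1 applies. Otherwise put
$$u=N\wedge u_1,\qquad x=N/u\ge1,\qquad\delta=\mathcal L^{-1}\sqrt x\,(u/n)^\beta.$$
Then
$$\delta=\mathcal L^{-1}\min\{(N/n)^\beta,\ \sqrt N\,n^{-3\beta/(4\beta+1)}\}\ \ge\ c\,\mathcal L^{-2\beta-1}\{(w/n)^\beta\wedge\delta_2\}.$$
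We will show that this $\delta$ is undetectable for an established edge. Together with case 1, this proves case 2, and hence also case 3 for $w>u_1$.

Since $\beta\ge2$, the definitions give
$$\delta\le n^{-1/6},\qquad\delta^2\le\mathcal L^{-2}xu^{-1/2},\qquad d\lesssim ux^{1/4}\le N,\qquad x\le u^{1/8}. \tag{6}$$

**Step 1: a smooth curve that imitates the jump.** We change the signs of the low frequencies of $f_1$ and discard the high ones. Let $k_0=\lfloor x\rfloor$. For signs $\theta_k=\theta_{-k}$ with $\theta_0=1$, define
$$\hat f_0(\xi)=\sum_{|k|\le k_0}\theta_k\,\nu(N\xi-k)\,\hat f_1(\xi),\qquad f_0(t)=\int\hat f_0(\xi)e^{2\pi i\xi t}d\xi\quad(t\in\mathbb R).$$
The function $f_0$ is real. Also $|\hat f_0|\le|\hat f_1|$, so $|f_0|\lesssim\delta\mathcal L$.

By (4) and $d\lesssim N$, the terms with index $\pm k$ contribute at most $C\delta N^{-q}(k+1)^{q-1}$ to the $q$th derivative of $f_0$. Choose $\theta_1,\dots,\theta_{k_0}$ at random. Apply Hoeffding's inequality on a grid of spacing $n^{-2}$ in $[-n,n]$, and use the deterministic bound on the next derivative between grid points. It follows that some choice of signs satisfies
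$$\sup_{|t|\le n}|f_0^{(q)}(t)|\lesssim\delta\sqrt{\mathcal L}\,N^{-q}x^{q-1/2}=\delta\sqrt{\mathcal L/x}\;u^{-q},\qquad q\in\{\ell-1,\ell\}.$$
Fix this choice. Interpolating between the two orders, the Hölder seminorm of $f_0$ in rescaled time is $\lesssim\delta\sqrt{\mathcal L/x}\,(n/u)^\beta=\mathcal L^{-1/2}$. Hence $2\rho+f_0$ is in $\mathcal H$ for large $n$.

We compare the null $\Sigma_{12}=2\rho+f_0$ with the alternative $\Sigma_{12}=2\rho+f_1$. Both lie in $[\rho,3\rho]$. Give the two regions the *same* random filter. Under hypothesis $e\in\{0,1\}$, the cross-covariance of the observations is
$$2\rho\Psi^2+\sum_{i,j}\varepsilon_i\varepsilon_j\,\Psi_iF_e\Psi_j,\qquad F_e={\rm diag}(f_e).$$

**Step 2: reduction to independent groups.** In the frequency domain, $\Psi_iF_e\Psi_j$ has kernel
$$\psi(N|\omega|-i)\,\hat f_e(\omega-\omega')\,\psi(N|\omega'|-j).$$
Let $C^e_{ij}$ be the part with $\omega\omega'>0$. It is a real operator from band $j$ to band $i$. It involves $\hat f_e$ only within $1/(5N)$ of $\pm(i-j)/N$, where the cutoff $\nu$ equals $1$. With $\theta_k=0$ for $|k|>k_0$, we obtain
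$$C^0_{ij}=\theta_{i-j}C^1_{ij},\qquad\|C^1_{ij}\|_F^2\lesssim\frac{\delta^2}{(i-j)^2}\ \ (i\ne j),\qquad\sum_j\|C^1_{ij}\|_F^2\lesssim\frac{\delta^2d}{N}. \tag{7}$$
The parts with $\omega\omega'<0$ involve only frequencies at distance at least $1/5$ from the integers. By (4), their total squared Frobenius norm is $\lesssim\delta^2$.

Divide the bands into consecutive groups of size $B=\lceil N\delta^2\mathcal L^3\rceil$, the last possibly smaller. The number of groups is $n_B\lesssim\delta^{-2}\mathcal L^{-3}$.

Delete the parts with $\omega\omega'<0$ and all blocks that join different groups. At most $2kn_B$ deleted blocks have $|i-j|=k$. By (7), the total squared norm deleted is
$$\lesssim\ \delta^2+n_B\,\delta^2\mathcal L\ \lesssim\ \mathcal L^{-2}.$$
By the Schur test and (4), any operator obtained from these kernels by deleting parts has operator norm $\lesssim\delta\mathcal L$. Thus (5) applies for each sign vector, and the deletion changes each mixture by $o(1)$ in total variation. After the deletion, both mixtures are products over the groups.

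**Step 3: comparison within a group.** If $B=1$, the two mixtures now coincide, because $\theta_0=1$. Suppose $B\ge2$, so that $B\le2N\delta^2\mathcal L^3$.

Let $V_i$ be the sum of band $i$ over the two regions. The block-diagonal part $\Gamma$ of the covariance consists of the identity, the baseline $2\rho\Psi^2$ and the blocks $C^e_{ii}$. It is the same under both hypotheses, does not depend on $\varepsilon$, and has spectrum in $[1/2,2]$.

Apply $\Gamma^{-1/2}$, which commutes with $D_\varepsilon$. Within a group, the alternative becomes $\bar P_E$ and the null becomes $\bar P_{E'}$, where
$$E'_{ij}=\theta_{i-j}E_{ij},\qquad a_{ij}\lesssim\|C^1_{ij}\|_F^2.$$
By (7) and (6),
$$\mu(E)\ \lesssim\ B\Big(\frac{\delta^2d}{N}\Big)^2\ \lesssim\ \delta\,\mathcal L^3\,\frac{\delta^5d^2}{N}\ \lesssim\ \delta\,\mathcal L^{-2}x^2u^{-1/4}\ \le\ \delta\,\mathcal L^{-2}.$$
Also $\max a_{ij}\lesssim\delta^2$, and both operator norms are $\lesssim\delta\mathcal L$. So Lemma 3(b) applies with $\bar\mu=\delta$ for large $n$.

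Squared Hellinger distance is subadditive over products. Summing over the groups, the squared Hellinger distance between the two mixtures is
$$\lesssim\ N\sum_{k>k_0}\frac{\delta^4}{k^4}+n_B\,\delta^2\ \lesssim\ \frac{N\delta^4}{x^3}+\mathcal L^{-3}\ \lesssim\ \mathcal L^{-3},$$
where the last step uses $N=xu$ and (6). The total variation between the mixtures tends to zero. This completes the proof of Theorem 3. ∎
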